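# Compressing the Parameter: Near-Optimal Regret of Thompson Sampling for Logistic Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Neu, Olkhovskaya, Papini and Schwartz (2022) bounded the Bayesian regret of Thompson sampling under adversarial contexts in terms of the entropy of the unknown parameter. For logistic bandits with $K$ actions in dimension $d$, they deduced a bound of $\tilde O(\sqrt{dKT})$ that is free of the smallest slope of the sigmoid. We show that the parameter can be replaced by any lossy description of it that is written as the interaction unfolds. For parameters of norm at most $S$ and every prior, this gives unmodified Thompson sampling the slope-free bound
$$\tilde O\Big(\min\{K,d\}^{1/4}\sqrt{\min\{d,S\sqrt T\}\,T}+\sqrt{\min\{S^2,d\}\,KT}\Big).$$
We prove lower bounds in the same model that match this rate, capped at $T$, up to logarithmic factors whenever $K\le d$ or $\min\{S,d\}\ge16\log(8T)$.

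## 1 Introduction

The information-theoretic method of Russo and Van Roy (2016) bounds the regret of Thompson sampling (TS) by charging it to information gained. Neu et al. (2022) carried the method over to adversarial contexts by measuring information about the parameter $\theta^\star$. Their main theorem states that $R_T\le\sqrt{\rho TH(\theta^\star)}$, where $\rho$ bounds their *lifted information ratio*. Its principal application is a $\tilde O(\sqrt{dKT})$ bound for logistic bandits. That bound does not involve the inverse smallest slope $\kappa$ of the sigmoid, which can be of order $e^S$. They asked whether the dependence on $K$ can be reduced.

To our knowledge, $\sqrt{dKT}$ has remained the best slope-free bound in this setting for any algorithm. Gouverneur et al. (2023) extended the analysis to sub-Gaussian rewards, with the same rate. Gouverneur et al. (2024) removed $K$ in non-contextual problems under an alignment condition. Optimistic algorithms attain $\tilde O(d\sqrt T+\kappa d^2)$ (Faury et al., 2020). Bounds of order $\sqrt{dT}$ are known for i.i.d. or oblivious contexts, again with terms polynomial in $\kappa$ (Jun et al., 2021; Bae and Lee, 2026).

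The closest recent work concerns linear rewards with Gaussian noise. Jin (2026) showed that the minimax regret with adaptive action sets is $\min\{K,d\}^{1/4}\sqrt{dT}$ up to logarithmic factors, for $T\ge d^2$. The upper bound uses purpose-built algorithms that aggregate *repair sequences*. The lower bound uses an adversary that knows the parameter, which the model of Neu et al. forbids.

We generalize the theorem of Neu et al. by replacing $H(\theta^\star)$ with the entropy of a history-dependent code. Using codes built from Jin's repairs, we prove the bound in the abstract. Up to logarithmic factors it never exceeds $\sqrt{dKT}$. For $K=d$ and $S\le d^{1/4}$, it improves $d\sqrt T$ to $d^{3/4}\sqrt T$. For $K\ge d^{3/2}$ and $S\le\sqrt d$, it saves a factor $\sqrt d/S$. We then show that both of its terms are necessary, even though the adversary never sees $\theta^\star$.

Section 2 fixes the model, and Section 3 introduces codes. Section 4 states the results, Section 5 proves the main upper bounds, and Section 6 discusses what remains open. The other proofs are in the appendices.

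**Notation.** We write $\|v\|_V^2=v^\top Vv$ and $\sigma(z)=1/(1+e^{-z})$. Shannon entropy is $H$, and $g(p\|q)$ is the relative entropy between Bernoulli laws. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, which we do not optimize. The symbol $\tilde O$ hides powers of $\log(KTS)$. Throughout, $K,T\ge2$, $S\ge1$, and
$$k=\min\{K,d\},\qquad d_T=\min\{d,S\sqrt T\},\qquad\iota=\log(4KT).$$

## 2 Preliminaries

We use the model of Neu et al. (2022). A parameter $\theta^\star$ is drawn from a known prior. In round $t$, an adversary picks a context $X_t$ using the history and its own randomness, but not $\theta^\star$. The agent picks $A_t\in[K]$ and observes a loss $L_t\sim\mathrm{Ber}(\ell_t(A_t))$, where $\ell_t(a)=\ell(\theta^\star,X_t,a)$. Let $A_t^\star$ minimize $\ell_t$, with ties broken by the smallest index. The Bayesian regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(A_t^\star)\big).$$

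Let $\mathcal F_t$ be the history through round $t$, and let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $X_t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$ and $\bar\ell_t(a)=\mathbb E_t\ell_t(a)$.

TS plays the optimal action of a parameter drawn from the posterior. Thus, given $\mathcal G_t$, the action $A_t$ is independent of $\theta^\star$ and has the law of $A_t^\star$. We call this *probability matching*. It gives
$$R_T=\mathbb E\sum_t\big(\bar\ell_t(A_t^\star)-\ell_t(A_t^\star)\big).\tag{1}$$

In a *logistic bandit*, $\ell_t(a)=\sigma(\langle\theta^\star,\varphi_t(a)\rangle)$, where $\varphi_t(a)=\varphi(X_t,a)\in\mathbb R^d$, $\|\varphi_t(a)\|\le1$ and $\|\theta^\star\|\le S$. Features of norm at most $B$ are covered by rescaling $S$. An omitted action argument always means $A_t$, so that $\varphi_t=\varphi_t(A_t)$.

## 3 Regret, codes, and the information ratio

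The lifted information ratio lets every bit learned about $\theta^\star$ cost the worst-case amount of regret. However, a regression estimate recovers most of these bits from the data alone. An observer who knows $\theta^\star$ needs to intervene only when the estimate is badly wrong on an action currently offered. The record of these interventions can be much shorter than a description of $\theta^\star$.

A **code** is a sequence of discrete random variables $Z_1,\dots,Z_T$ such that

- $Z_t$ is determined by $(\mathcal G_t,\theta^\star)$, and
- $Z_{t-1}$ is a function of $Z_t$, where $Z_0$ is constant.

Its predictions and its distortion are
$$\tilde\ell_t(a)=\mathbb E[\ell_t(a)\mid\mathcal G_t,Z_t],\qquad \mathrm{Dist}(Z)=\mathbb E\sum_t\big(\tilde\ell_t(A_t^\star)-\ell_t(A_t^\star)\big).$$
Its information gain and information ratio are
$$I_t=\mathbb E_t\,g\big(\tilde\ell_t(A_t)\,\|\,\bar\ell_t(A_t)\big),\qquad\rho_t=\frac{\big(\mathbb E_t[\bar\ell_t(A_t^\star)-\tilde\ell_t(A_t^\star)]\big)^2}{I_t},$$
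with $0/0=0$. For a discrete prior and $Z_t=\theta^\star$, the distortion vanishes and $\rho_t$ is the lifted information ratio.

Rate-distortion arguments for TS were developed by Dong and Van Roy (2018), who compress the parameter once, and by Min and Russo (2023), who compress a sequence of target actions. The feature we exploit is that $Z_t$ may depend on the realized losses, so it needs to describe only what those losses failed to reveal. The code appears only in the analysis.

## 4 Main results

Our general bound allows any prior and any model with binary losses.

**Theorem 1.** *For every code with $\rho_t\le\rho$ for all $t$, TS satisfies*
$$R_T\le\sqrt{\rho\,T\,H(Z_T)}+\mathrm{Dist}(Z).$$

Taking $Z_t=\theta^\star$ gives Theorem 1 of Neu et al. (2022).

### 4.1 Bounding the information ratio

The usual bounds on the ratio hold for all codes.

**Lemma 1.** *Every code satisfies $\big(\mathbb E_t|\bar\ell_t(A_t^\star)-\tilde\ell_t(A_t^\star)|\big)^2\le KI_t/2$, and hence $\rho_t\le K/2$. If $\ell_t(a)=\langle\theta^\star,\varphi_t(a)\rangle$, then $K$ can be replaced by $k$.*

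For logistic bandits, the *net code* reports the point nearest to $\theta^\star$ in a $1/T$-net of the ball. Such a net needs at most $(1+2ST)^d$ points, so we recover the earlier rate:
$$R_T\le\sqrt{dKT\log(1+2ST)/2}+1/2.\tag{2}$$

### 4.2 Concrete regret bounds for logistic bandits

History-dependent codes give our main result.

**Theorem 2.** *In a logistic bandit, for every prior and every adversary, TS satisfies*
$$R_T\lesssim\iota^{3/4}\,k^{1/4}\sqrt{d_TT}+S\sqrt{KT\,\iota\log(eS)}.$$

There are no further lower-order terms, and the horizon is unrestricted. The factor $k^{1/4}$ disappears for priors such as the uniform law on the ball or a Gaussian conditioned on the ball.

**Theorem 3.** *If in addition the prior is log-concave, then*
$$R_T\lesssim\log(K)\sqrt{dT\log(1+2ST)}+S\sqrt{KT\,\iota\log(eS)}.$$

### 4.3 Lower bounds

An *instance* consists of a prior, a feature map and an adversary as in Section 2.

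**Theorem 4.** *(a) For all $d,K,S,T$, there is a logistic instance on which every algorithm has*
$$R_T\gtrsim\min\big\{T,\;k^{1/4}\sqrt{d_TT}\big\}.$$
*(b) If $\min\{S,d\}\ge16\log(8T)$, there is a logistic instance with a fixed context sequence on which every algorithm has*
$$R_T\gtrsim\min\Big\{T,\;\frac{\sqrt{\min\{S^2,d\}KT}}{\log(8T)}\Big\}.$$

**Corollary 1.** *Let*
$$\Psi=\min\Big\{T,\;k^{1/4}\sqrt{d_TT}+\sqrt{\min\{S^2,d\}KT}\Big\}.$$
*TS has regret $\tilde O(\Psi)$ on every logistic instance. If $K\le d$ or $\min\{S,d\}\ge16\log(8T)$, then on some instance every algorithm has $R_T\gtrsim\Psi/\log(8T)$.*

*Proof.* The upper bound combines Theorem 2, (2) and $R_T\le T$. The lower bound is immediate when Theorem 4(b) applies. Otherwise $K\le d$ and $\min\{S^2,d\}\lesssim\log^2(8T)$. Since $K\le d$ implies $\min\{T,\sqrt{KT}\}\le k^{1/4}\sqrt{d_TT}$, part (a) suffices. ∎

This answers the question of Neu et al. about $K$. The coefficient of $\sqrt{dT}$ can be reduced from $\sqrt K$ to $k^{1/4}$, but a separate $\sqrt{KT}$ term is unavoidable once $S$ and $d$ exceed a multiple of $\log T$. Within that range, their rate is tight up to logarithms when $S^2\ge d$.

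### 4.4 Linear losses

The same method shows that TS attains, in Bayesian regret, the rate that Jin (2026) obtained with specialized algorithms.

**Theorem 5.** *Suppose $\ell_t(a)=\langle\theta^\star,\varphi_t(a)\rangle\in[0,1]$, with $\|\varphi_t(a)\|\le1$ and $\|\theta^\star\|\le S$. For every prior and every adversary, TS satisfies*
$$R_T\lesssim(k\iota)^{1/4}\sqrt{dT\log(1+S^2T)}.$$

## 5 Analysis

We prove Theorem 1, Lemma 1 and Theorem 2 here. Theorems 3 and 5 are proved in Appendix A, and Theorem 4 in Appendix B.

### 5.1 The proof of Theorem 1

**Lemma 2.** *Every code satisfies $\mathbb E\sum_tI_t\le H(Z_T)$.*

*Proof.* Assume $H(Z_T)<\infty$. Given $\mathcal G_t$, the action $A_t$ is independent of $(\theta^\star,Z_t)$. Hence $\mathbb EI_t$ is the mutual information between $Z_t$ and $(A_t,L_t)$ given $\mathcal G_t$, and
$$\mathbb EI_t=H(Z_t|\mathcal G_t)-H(Z_t|\mathcal F_t)\le H(Z_t|Z_{t-1})+H(Z_{t-1}|\mathcal F_{t-1})-H(Z_t|\mathcal F_t).$$
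The first terms on the right sum to $H(Z_T)$. The others telescope to a nonpositive number. ∎

By (1), $R_T\le\mathbb E\sum_t\sqrt{\rho I_t}+\mathrm{Dist}(Z)$. Cauchy–Schwarz and Lemma 2 prove Theorem 1. ∎

### 5.2 The proof of Lemma 1

We use the following form of the decoupling arguments of Russo and Van Roy (2016) and Zhang (2022).

**Lemma 3.** *Let $\psi(1),\dots,\psi(K)$ be $\mathcal G_t$-measurable vectors whose span has dimension at most $n$. Let $f(a)=\langle W,\psi(a)\rangle$, where $W$ is bounded and determined by $(\mathcal G_t,\theta^\star)$. Then*
$$\big(\mathbb E_t|f(A_t^\star)|\big)^2\le n\,\mathbb E_tf(A_t)^2.$$

*Proof.* Let $\Gamma=\mathbb E_t[\psi(A_t^\star)\psi(A_t^\star)^\top]$, with pseudoinverse $\Gamma^+$. Almost surely $\psi(A_t^\star)$ lies in the range of $\Gamma$, so $|f(A_t^\star)|\le\|W\|_\Gamma\|\psi(A_t^\star)\|_{\Gamma^+}$. We have $\mathbb E_t\|\psi(A_t^\star)\|^2_{\Gamma^+}=\operatorname{rank}\Gamma\le n$. Probability matching gives $\mathbb E_t\|W\|_\Gamma^2=\mathbb E_tf(A_t)^2$. Apply Cauchy–Schwarz. ∎

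To prove Lemma 1, take $f=\bar\ell_t-\tilde\ell_t$. In general let $\psi(a)$ be the standard basis of $\mathbb R^K$, and in the linear case let $\psi=\varphi_t$. Pinsker's inequality gives $\mathbb E_tf(A_t)^2\le I_t/2$. ∎

### 5.3 Repair codes

The repair step below is that of Jin (2026), a perceptron step in an ellipsoidal norm. We interleave it with an online Newton step (Hazan et al., 2007).

Fix $\lambda,\gamma>0$, and set $V_1=\gamma I$ and $v_0^+=0$. In round $t$, start from $v=v_{t-1}^+$. As long as some action violates
$$|\langle v-\theta^\star,\varphi_t(a)\rangle|\le\lambda\|\varphi_t(a)\|_{V_t^{-1}},\tag{3}$$
take the smallest such $a$ and let $s$ be the sign of $\langle\theta^\star-v,\varphi_t(a)\rangle$. Record the symbol $(t,a,s)$ and update
$$v\leftarrow v+s\lambda\,V_t^{-1}\varphi_t(a)/\|\varphi_t(a)\|_{V_t^{-1}}.$$
Expanding the square shows that each repair lowers $\|v-\theta^\star\|_{V_t}^2$ by at least $\lambda^2$, so the loop ends. Call its output $v_t$. After $L_t$ is observed, set
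$$V_{t+1}=V_t+w_t\varphi_t\varphi_t^\top,\qquad v_t^+=v_t-\xi_tV_{t+1}^{-1}\varphi_t.$$
Here $w_t\in[0,1]$ is determined by $\mathcal F_t$, and $\xi_t$ is bounded and determined by $(\mathcal F_t,v_t)$. Both will be specified in each application.

Let $Z_t$ be the list of symbols recorded through round $t$. This is a code, and $v_t$ can be reconstructed from $(\mathcal G_t,Z_t)$. With $\delta_t=\langle v_t-\theta^\star,\varphi_t\rangle$, the potential changes between repair loops by
$$U_t:=\|v_t^+-\theta^\star\|_{V_{t+1}}^2-\|v_t-\theta^\star\|_{V_t}^2=w_t\delta_t^2-2\xi_t\delta_t+\xi_t^2\|\varphi_t\|^2_{V_{t+1}^{-1}}.\tag{4}$$

**Lemma 4.** *A repair code satisfies $H(Z_T)\le1+\iota\lambda^{-2}\big(\gamma S^2+\mathbb E\sum_tU_t\big)$.*

*Proof.* The potential is nonnegative, so the length of $Z_T$ is at most $\lambda^{-2}(\gamma S^2+\sum_tU_t)$. There are $2KT$ symbols, so assigning mass $\frac12(4KT)^{-n}$ to each list of length $n$ defines a probability law. Entropy is at most the cross-entropy against this law. ∎

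We also use the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11):
$$\sum_t\min\big\{1,w_t\|\varphi_t\|^2_{V_t^{-1}}\big\}\le2d\log\big(1+T/(d\gamma)\big).\tag{5}$$

### 5.4 The proof of Theorem 2

The proof treats large and small logit errors separately. Coarse codes control the large errors at a cost that does not involve $d$. A fine code controls the small errors, for which the slope of the sigmoid is known up to a constant factor.

As is standard for logistic bandits (Faury et al., 2020), we use $|\sigma''|\le\sigma'$ through its consequence
$$\sigma'(x)\le e^{|x-y|}\sigma'(y).\tag{6}$$
Since $g(\sigma(y)\|\sigma(c))=\int_c^y(u-c)\sigma'(u)\,du$, we also have
$$\tfrac16\sigma'(c)\min\{(y-c)^2,1\}\le g(\sigma(y)\|\sigma(c))\le\tfrac18(y-c)^2.\tag{7}$$

Define
$$z_t(a)=\langle\theta^\star,\varphi_t(a)\rangle,\quad c_t(a)=\sigma^{-1}(\bar\ell_t(a)),\quad\Delta_t(a)=z_t(a)-c_t(a),\quad w_t(a)=\sigma'(c_t(a)).$$
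The functions $c_t(\cdot)$ and $w_t(\cdot)$ are $\mathcal G_t$-measurable, and $|\Delta_t(a)|\le2S$. For a given code, put
$$y_t(a)=\sigma^{-1}(\tilde\ell_t(a)),\qquad\tilde\theta_t=\mathbb E[\theta^\star\mid\mathcal G_t,Z_t],\qquad\tilde z_t(a)=\langle\tilde\theta_t,\varphi_t(a)\rangle.$$
Call the code *$r$-accurate* if each $z_t(a)$ lies in an interval of length $2r$ determined by $(\mathcal G_t,Z_t)$. That interval then also contains $y_t(a)$ and $\tilde z_t(a)$.

**Lemma 5 (large errors).** *We have*
$$\mathbb E\sum_tw_t\mathbf 1\{|\Delta_t|>3\}\lesssim S^2\iota,\qquad\mathbb E\sum_tw_t\Delta_t^2\mathbf 1\{|\Delta_t|>3\}\lesssim S^2\iota\log(eS),\tag{8}$$
*and*
$$R_T\lesssim S\sqrt{KT\iota}+\mathbb E\sum_tw_t(A_t^\star)|\Delta_t(A_t^\star)|.\tag{9}$$

*Proof.* For $r\in[1,S]$, use the repair code with $\lambda=r$, $V_t\equiv I$ and $v_t^+=v_t$. It is $r$-accurate, and its entropy is at most $2S^2\iota/r^2$ by Lemma 4. If $|\Delta_t|>3r$, then $|y_t-c_t|>1$, so (7) gives $w_t\le6g(\tilde\ell_t\|\bar\ell_t)$. By Lemma 2,
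$$F(r):=\mathbb E\sum_tw_t\mathbf 1\{|\Delta_t|>3r\}\le12S^2\iota/r^2.$$
Also $F(r)=0$ for $r>S$. The two quantities in (8) equal $F(1)$ and $9F(1)+\int_1^S18rF(r)\,dr$, which proves (8).

Now take $r=1$ and fix any round and action. If $|\Delta|\le3$, then $|\sigma(z)-\sigma(c)|\le e^3w|\Delta|$. Otherwise $|y-c|\ge1$, and (6) gives
$$|\sigma(z)-\sigma(y)|\le2e^2\sigma'(y)\le2e^3|\sigma(y)-\sigma(c)|.$$
In both cases $|\ell-\bar\ell|\lesssim w|\Delta|+|\tilde\ell-\bar\ell|$. Insert this into (1). By Lemmas 1 and 2, $\mathbb E\sum_t|\tilde\ell_t(A_t^\star)-\bar\ell_t(A_t^\star)|\le S\sqrt{KT\iota}$, which proves (9). ∎

The fine code weights each observation by the predictive slope $w_t$. Its matrices $V_t$ therefore depend on the history alone, which will let us apply probability matching to its errors.

**Lemma 6 (the fine code).** *Suppose $S^2\le d_T$ and $\lambda\ge1$. There is a $1$-accurate code with*
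$$H(Z_T)\lesssim S^2\iota+d_T\iota^2/\lambda^2,\qquad\mathbb E\sum_tw_t(A_t^\star)\,|z_t(A_t^\star)-\tilde z_t(A_t^\star)|\lesssim\lambda\sqrt{d_TT\iota}.$$

*Proof.* Use the repair code with $\gamma=\lambda^2+d_T/S^2$, weights $w_t=w_t(A_t)$, and
$$\xi_t=e^5\big(\sigma(\hat z_t)-L_t\big)\mathbf 1\{|\hat z_t-c_t|\le4\},\qquad\hat z_t=\langle v_t,\varphi_t\rangle.$$
Since $\gamma\ge\lambda^2$, the right side of (3) is at most one. So the code is $1$-accurate and $|\delta_t|\le1$. By (5),
$$\sum_tw_t\|\varphi_t\|_{V_t^{-1}}^2\le2\min\{d\iota,\,TS^2/d_T\}\le2d_T\iota.\tag{10}$$

To bound $U_t$, condition on $(\mathcal G_t,\theta^\star,A_t)$. If the indicator vanishes, then $|\Delta_t|>3$ and $U_t\le w_t$. Otherwise both $z_t$ and $\hat z_t$ lie within $5$ of $c_t$. Averaging over $L_t$ and using (6) then gives
$$\delta_t\,\mathbb E\xi_t\ge w_t\delta_t^2,\qquad\mathbb E\xi_t^2=e^{10}\big(\sigma'(z_t)+(\sigma(\hat z_t)-\sigma(z_t))^2\big)\le2e^{15}w_t.$$
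By (4), (8) and (10),
$$\mathbb E\sum_tU_t\le\mathbb E\sum_tw_t\Big(\mathbf 1\{|\Delta_t|>3\}+2e^{15}\|\varphi_t\|^2_{V_t^{-1}}\Big)\lesssim(S^2+d_T)\iota\lesssim d_T\iota.$$
Lemma 4 gives the entropy bound.

By (3), $w_t(a)|z_t(a)-\tilde z_t(a)|\le2\lambda w_t(a)\|\varphi_t(a)\|_{V_t^{-1}}$. The right side is $\mathcal G_t$-measurable, so it has the same expectation at $A_t^\star$ as at $A_t$. Cauchy–Schwarz and (10) finish the proof. ∎

To get the factor $k$ instead of $K$, we must apply Lemma 3 to the linear prediction $\tilde z_t$. The information gain controls $y_t$, which is not linear in the features. The next lemma shows that the discrepancy is paid for by the movement of the martingale $\tilde\theta_t$.

**Lemma 7 (linearization).** *Every $1$-accurate code satisfies*
$$\mathbb E\sum_tw_t(\tilde z_t-c_t)^2\lesssim H(Z_T)+S^2\iota\log(eS).$$

*Proof.* Condition on $(\mathcal G_t,Z_t,A_t)$, and let $s_t^2$ be the conditional variance of $z_t$. By (6), $\sigma'$ varies by a factor of at most $e^2$ on the interval containing $z_t$. Expand $\sigma(y_t)=\mathbb E\sigma(z_t)$ to second order around $\tilde z_t$ and use $|\sigma''|\le\sigma'$. This yields
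$$|y_t-\tilde z_t|\le e^2s_t^2/2.\tag{11}$$

Let $\tilde\theta_t^+=\mathbb E[\theta^\star\mid\mathcal F_t,Z_t]$. Because $L_t$ is binary, conditional expectations given $L_t$ are affine in it. Under the same conditioning, therefore,
$$\mathbb E\|\tilde\theta_t^+-\tilde\theta_t\|^2\ge\mathbb E\langle\tilde\theta_t^+-\tilde\theta_t,\varphi_t\rangle^2=\frac{\operatorname{Cov}(z_t,\sigma(z_t))^2}{\sigma'(y_t)}\ge e^{-4}\sigma'(y_t)s_t^4.$$
Here we used $\operatorname{Var}(L_t)=\sigma'(y_t)$, and that $\sigma'\ge e^{-2}\sigma'(y_t)$ on the interval.

The sequence $\tilde\theta_1,\tilde\theta_1^+,\tilde\theta_2,\tilde\theta_2^+,\dots$ is a martingale in the ball of radius $S$. Its increments are orthogonal, so
$$\mathbb E\sum_t\sigma'(y_t)s_t^4\le e^4S^2.\tag{12}$$

If $|\Delta_t|\le3$, then $|y_t-c_t|\le5$, and (6), (7) and (11) give
$$w_t(\tilde z_t-c_t)^2\lesssim g(\tilde\ell_t\|\bar\ell_t)+\sigma'(y_t)s_t^4.$$
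If $|\Delta_t|>3$, then $w_t(\tilde z_t-c_t)^2\le4w_t\Delta_t^2$. Sum these bounds using Lemma 2, (12) and (8). ∎

We can now prove Theorem 2. If $S^2>T$, the bound is trivial, and if $S^2>d$, it follows from (2). So assume $S^2\le\min\{d,T\}$, which implies $S^2\le d_T$. Take the code of Lemma 6.

In (9), use $|\Delta_t|\le|z_t-\tilde z_t|+|\tilde z_t-c_t|$. Lemma 6 handles the first part. For the second, write
$$w_t(a)\big(\tilde z_t(a)-c_t(a)\big)=\big\langle(\tilde\theta_t,-1),\;w_t(a)(\varphi_t(a),c_t(a))\big\rangle.$$
Apply Lemma 3 with $n=\min\{K,d+1\}\le2k$, followed by Cauchy–Schwarz, $w_t^2\le w_t$ and Lemma 7. We obtain
$$R_T\lesssim S\sqrt{KT\iota}+\lambda\sqrt{d_TT\iota}+\sqrt{kT\big(d_T\iota^2/\lambda^2+S^2\iota\log(eS)\big)}.$$
Choosing $\lambda=(k\iota)^{1/4}$ proves the theorem. ∎

## 6 Conclusion

Measuring information about a history-dependent code identifies the worst-case Bayesian regret of logistic contextual bandits, up to logarithms, in the ranges covered by Corollary 1. Thompson sampling attains this rate without modification.

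Our bounds need not match when $K>d$ and one of $S,d$ is below $16\log(8T)$. For constant $S$ and very large $K$, slope-dependent bounds are better than ours. The exact logarithmic factors are also open. Finally, the proof of Theorem 4(a) needs contexts that react to the losses, and we do not know whether TS avoids the factor $k^{1/4}$ for every prior when the contexts are fixed in advance.

## A Omitted proofs

### A.1 The proof of Theorem 3

The net code satisfies $|y_t-z_t|\le2/T$. On $\{|\Delta_t|\le3\}$, inequality (7) therefore gives $w_t\Delta_t^2\lesssim g(\tilde\ell_t\|\bar\ell_t)+T^{-2}$. By Lemma 2 and (8),
$$\mathbb E\sum_tw_t\Delta_t^2\lesssim d\log(1+2ST)+S^2\iota\log(eS).$$

The logistic likelihood is log-concave. Hence so is the posterior, and so is the law of each $\Delta_t(a)$ given $\mathcal G_t$. A log-concave real variable $X$ satisfies $\mathbb P(|X|>x\sqrt{\mathbb EX^2})\le e^{1-x}$ (Lovász and Vempala, 2007). With $q_t(a)=\mathbb E_t\Delta_t(a)^2$, a union bound gives $\mathbb E_t\max_a\Delta_t(a)^2/q_t(a)\lesssim\log^2K$. Cauchy–Schwarz and probability matching yield
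$$\mathbb E_t\big[w_t(A_t^\star)|\Delta_t(A_t^\star)|\big]\lesssim\log(K)\sqrt{\mathbb E_t[w_t(A_t^\star)^2q_t(A_t^\star)]}\le\log(K)\sqrt{\mathbb E_t[w_t\Delta_t^2]}.$$
Sum over $t$, insert the result into (9), and use $\log K\le\sqrt K$ in the term containing $S$. ∎

### A.2 The proof of Theorem 5

Use the repair code with $\lambda=(k\iota)^{1/4}$, $\gamma=S^{-2}$, $w_t=1$ and $\xi_t=\langle v_t,\varphi_t\rangle-L_t$. Put $\Lambda=d\log(1+S^2T)$.

Given $(\mathcal G_t,\theta^\star,A_t)$, the variable $\xi_t$ has mean $\delta_t$ and variance at most $1/4$. Also $\|\varphi_t\|_{V_{t+1}^{-1}}^2\le\min\{1,\|\varphi_t\|_{V_t^{-1}}^2\}$. Thus (4) and (5) give $\mathbb E\sum_tU_t\le\Lambda/2$, and Lemma 4 gives $H(Z_T)\lesssim1+\iota\Lambda/\lambda^2$.

By (3), $|\tilde\ell_t(a)-\ell_t(a)|\le2\lambda\min\{1,\|\varphi_t(a)\|_{V_t^{-1}}\}$. Probability matching and (5) then give $\mathrm{Dist}(Z)\lesssim\lambda\sqrt{T\Lambda}$. Apply Theorem 1 with $\rho=k/2$. ∎

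## B Lower bounds

Here a context is a list of $K$ feature vectors. A *forced round* offers $K$ copies of one vector. Unused actions and unused rounds are filled with zero vectors. Regret is nonnegative in every round, so we may ignore any rounds. Independent instances on disjoint coordinates can be run in succession, and their lower bounds add.

### B.1 Planting an action without seeing the parameter

As in Jin (2026), we hide an action aligned with the estimation error among many decoys. Our adversary cannot compute this action, so we place it in a public random codebook that is part of the prior. The adversary offers each codeword when its likelihood first crosses a threshold. This selection rule is a sequential variant of the Poisson representation of Li and El Gamal (2018).

**Lemma 8.** *There is an absolute integer constant $m_0$ with the following property. For all integers $m\ge m_0$, $p\ge100m$, $r\ge1$ and $K\ge2mp$, there is an instance of dimension $mp$ and horizon $4m^2pr$, with $\|\theta^\star\|^2\le m/r$, on which every algorithm has regret $\gtrsim m^2p\sqrt r$.*

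*Proof.* Put $\varepsilon=r^{-1/2}$, $b=\varepsilon/\sqrt p$ and $h=c_1m$, where $c_1=10^{-6}$. Let $\nu$ be the law $N(0,b^2I_p)$ conditioned on $[-b,b]^p$. Its coordinates are independent and centered, with variance at least $0.29b^2$. Every vector in this cube has norm at most $\varepsilon\le1$, so all loss probabilities below lie in $[1/4,3/4]$.

**One block.** Draw the following independently:

- a parameter $\theta\sim\nu$;
- a mark $y^\circ$ with $\log y^\circ$ uniform on $(0,h]$;
- a fair coin;
- a Poisson process $\Pi$ on $[-b,b]^p\times(1,e^h]$ with intensity $p\,\nu(du)\,dy$.

On tails, the *codebook* is $\Pi$. On heads, it is $\Pi$ together with the *planted point* $(\theta,y^\circ)$, as an unlabelled set.

The block evolves in steps $s=1,\dots,m$. Let $\Lambda_s(u)$ be the likelihood under $u$ of the block's losses before step $s$, normalized so that $\nu_s=\Lambda_s\nu$ is a probability law. Let $\mu_s$ be the mean of $\nu_s$. Put $\Lambda_s^*=\max_{j\le s}\Lambda_j$, with $\Lambda_0^*=1$, and
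$$B_s=\{(u,y):\Lambda_{s-1}^*(u)<y\le\Lambda_s^*(u)\}.$$
If the codebook has at most $2p$ points in $B_s$, each such point $(u,y)$ yields a *candidate* with feature vector $(\mu_s-u)/(2\varepsilon)$. Otherwise there are no candidates. Step $s$ draws $r$ losses under $\theta$ for each candidate and for each of the $p$ coordinate vectors. This makes at most $3pr=3/b^2$ losses.

**Three properties.** First, suppose a law has a log-concave density with respect to $N(0,b^2I)$. Then its centered absolute moments of order at least one, in any direction, are at most those of that Gaussian (Brascamp and Lieb, 1976, Theorem 5.1). Hence, for $u\sim\nu_s$ and any fixed $v$,
$$\mathbb E\langle u-\mu_s,v\rangle^2\le b^2\|v\|^2,\qquad\mathbb E\langle u-\mu_s,v\rangle^4\le3b^4\|v\|^4.\tag{13}$$

Second, condition on $\theta$, $y^\circ$, the coin, and the points and losses of earlier steps. The set $B_s$ is then determined, and it is disjoint from the regions inspected so far. Since $\Lambda_s^*-\Lambda_{s-1}^*\le\Lambda_s$,
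$$\text{the first coordinates of }\Pi\cap B_s\text{ form a Poisson process of intensity at most }p\nu_s.\tag{14}$$

Third, the law of $(\theta,y^\circ)$ has density $1/(phy)$ with respect to the intensity of $\Pi$. By the Mecke formula, given the codebook, tails has relative weight $1$ and "$(u,y)$ is planted" has relative weight $1/(phy)$. On tails, $\theta$ still has law $\nu$. The features depend only on the codebook and past losses, so Bayes' rule gives
$$\mathbb P\big((u,y)\text{ is planted}\mid\text{codebook, losses through step }s\big)\le\frac{\Lambda_{s+1}(u)}{phy}.\tag{15}$$

**Hits.** Put $A=100/c_1$ and $A'=8e^A$. Call a candidate of step $s$ a *hit* if it comes from the planted point, its logit is at most $-\varepsilon/16$, and $\Lambda_{s+1}(\theta)\le A'y^\circ$. By (15), each candidate is a hit with conditional probability at most $A'/(ph)$. Let $\beta_s$ be the probability of a hit in step $s$. We claim that
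$$\beta_s\le2A'/h,\qquad\sum_s\beta_s\ge1/8.\tag{16}$$

The first bound holds because there are at most $2p$ candidates. For the second, consider a *reference run* with the same $\theta$ and with codebook $\Pi$. It is independent of $y^\circ$ and the coin, and in it $\nu_s$ is the posterior of $\theta$ given $\Pi$ and past losses. In this run, put $Y_s=\log\Lambda_s(\theta)$, and let $\tau\ge2$ be the first $s$ with $Y_s\ge\log y^\circ$. We bound the failure probabilities of four events. Below, $o(1)$ refers to $m\to\infty$, uniformly in $p$ and $r$.

*(i) $Y_m\ge h$, and hence $\tau\le m$.* Let $G_i$ be the sum of $L-\frac12$ over the $n=(m-1)r$ losses of coordinate vector $i$ before step $m$. The pairs $(\theta_i,G_i)$ are independent, with
$$\mathbb E[\theta_iG_i]\ge nb^2/20,\qquad\mathbb EG_i^2\le n/4+n^2b^2/16\le n.$$
Thus $\langle\theta,G\rangle$ has mean at least $(m-1)/20$ and variance at most $m$, and $\mathbb E[b^2\|G\|^2]\le m$. With probability at least $0.99-o(1)$, we have both $\langle\theta,G\rangle\ge m/40$ and $b^2\|G\|^2\le100m$.

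When the latter holds, Hoeffding's inequality gives $\nu\{u:\langle u,G\rangle\ge m/40\}\le e^{-3h}$. The part of this set on which $\Lambda_m<e^h$ has posterior mass at most $e^{-2h}$. So (i) fails with probability at most $0.01+o(1)$.

*(ii) $\|\theta\|\ge\varepsilon/2$ and $\max_{s\le m}\|\mu_s\|\le\varepsilon/4$.* The first condition fails with probability $o(1)$ by Chebyshev's inequality. For the second, reveal the losses one at a time. The posterior mean is a martingale started at zero, and the intermediate posteriors also satisfy (13). A loss $L$ with logit $z$ contributes a conditional mean squared increment of
$$\frac{\|\operatorname{Cov}(\theta,\sigma(z))\|^2}{\operatorname{Var}L}\le\frac{b^2\cdot b^2/16}{3/16}=\frac{b^4}3.$$
Hence $\mathbb E\|\mu_m\|^2\le mb^2$. Doob's inequality bounds the failure probability by $16m/p\le0.16$.

*(iii) If $\tau\le m$, then $Y_{\tau+1}\le\log y^\circ+A$.* Let $J_s=(Y_{s+1}-Y_s)_+$, and let $P_u$ be the likelihood under $u$ of the losses of step $s$. Jensen's inequality gives
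$$Y_{s+1}-Y_s\le\int\log(P_\theta/P_u)\,\nu_s(du).$$
Put $V=\sum_\varphi\langle\theta-u,\varphi\rangle^2$, summing over the features of the step with multiplicity. Given $\theta$, $u$ and these features, $\log(P_\theta/P_u)$ has mean in $[0,V/8]$ and variance at most $V/4$. For independent $\theta,u\sim\nu_s$, (13) gives $\mathbb EV\le6$ and $\mathbb EV^2\le108$. Therefore $\mathbb EJ_s^2\le4$.

Given the reference run, $\tau=s$ has probability at most $J_{s-1}/h$. Failure at $\tau=s$ requires $J_{s-1}+J_s>A$. So the failure probability is at most
$$\sum_{s=2}^m\frac{\mathbb E[J_{s-1}(J_{s-1}+J_s)]}{Ah}\le\frac{8m}{Ah}=0.08.$$

*(iv) Every $B_s$ contains fewer than $2p$ points of $\Pi$.* By (14) and Chebyshev's inequality, this fails with probability at most $m/p\le0.01$.

For large $m$, all four events hold and the coin shows heads with probability at least $1/4$. Couple the actual run to the reference run. They agree before step $\tau$, and in step $\tau$ the actual run has one additional candidate, the planted one. By (ii), its logit is
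$$\langle\theta,\mu_\tau-\theta\rangle/(2\varepsilon)\le-\varepsilon/16.$$
Its $r$ additional losses multiply the reference value of $\Lambda_{\tau+1}(\theta)$ by $P'_\theta/\int P'_u\,\nu_{\tau+1}(du)$. Here $P'$ is their likelihood and $\nu_{\tau+1}$ is the reference posterior. Any two of the Bernoulli laws involved have $\chi^2$-divergence at most $4\varepsilon^2/3$. By Jensen's inequality, the factor has conditional mean at most $(1+4\varepsilon^2/3)^r<4$. It is therefore at most $8$ with conditional probability at least $1/2$, and then (iii) makes the candidate a hit. This proves (16).

**The instance.** Take $m$ independent blocks on disjoint coordinates, and let $\theta^\star$ concatenate their parameters. Then $\|\theta^\star\|^2\le m/r$. Let $\delta\in(0,1)$ be a constant chosen below.

Step $s$ begins with $\lfloor\delta mp\rfloor r$ *free rounds*. Each offers all candidates of this step that have been played fewer than $r$ times, ordered by block and by mark. Forced rounds then collect the remaining losses of the step. A step takes at most $4mpr$ rounds.

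We may draw all losses of a step in advance and reveal them as they are requested. The blocks then evolve independently of each other and of the agent. We allow the agent to know the codebooks.

**The regret.** By (16), the expected number of steps containing a hit is
$$\sum_s\big(1-(1-\beta_s)^m\big)\ge\sum_s\frac{m\beta_s}{1+m\beta_s}\ge c_2m,\qquad c_2=\frac1{8(1+2A'/c_1)}.$$

At most $\delta mp$ candidates are exhausted during the free rounds of step $s$. Which ones are exhausted is a function of the codebooks, the blocks' losses through step $s$, and independent randomness. By (15), the probability that a hit is among them is at most $\delta mp\cdot A'/(ph)=\delta A'/c_1$. Take $\delta=c_1c_2/(2A')$. In expectation, at least $c_2m/2$ steps then have a hit available in all their free rounds.

Each such round costs at least $\sigma(-\varepsilon/32)-\sigma(-\varepsilon/16)\ge\varepsilon/160$, unless the agent plays a candidate with logit below $-\varepsilon/32$. For fixed $\theta$ and $u\sim\nu_s$, the logit $\langle\theta,\mu_s-u\rangle/(2\varepsilon)$ is that low with probability at most $256/p$, by (13). By (14), each block has at most $257$ such candidates per step in expectation, counting the planted one. Each can be played at most $r$ times. The expected regret is thus at least
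$$\frac{\varepsilon r}{160}\Big(\frac{c_2m}2\lfloor\delta mp\rfloor-257m^2\Big)\gtrsim m^2p\sqrt r,$$
once $m_0$, and with it $p$, is large enough.

Apply this to the agent that is Bayes-optimal given the codebooks. Some realization of the codebooks then satisfies the same bound for every agent. Fix it, and take the conditional law of $\theta^\star$ as the prior. The contexts are now a function of the history alone, as Section 2 requires. ∎

### B.2 The proof of Theorem 4(a)

Replacing $k$ by $\min\{k,T\}$ does not change the claimed bound, so assume $k\le T$. Put
$$M=\min\{d_T/\sqrt k,\;T/k\}\ge1,\qquad\eta=1/(1600m_0^2).$$
The claim is that $R_T\gtrsim\sqrt{MkT}$.

Suppose first that $\eta\sqrt k\ge m_0$. Run $N$ copies of the instance of Lemma 8, with
$$m=\max\big\{m_0,\lceil\min\{M,\eta\sqrt k\}\rceil\big\},\quad p=\Big\lfloor\frac{\eta k}{2m}\Big\rfloor,\quad N=\Big\lceil\frac Mm\Big\rceil,\quad r=\Big\lfloor\frac T{4Nm^2p}\Big\rfloor.$$
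Then $m\le2\eta\sqrt k$ and $p\ge\sqrt k/8\ge100m$. Moreover,
$$\eta k/4\le mp\le\eta k/2,\qquad M\le Nm\le3m_0M,\qquad N\le1+M/(\eta\sqrt k).$$
These inequalities give all the required constraints:

- Actions: $2mp\le K$.
- Dimension: $Nmp\le(\eta k+M\sqrt k)/2\le d$.
- Horizon: $4Nm^2p\le6m_0\eta Mk\le T$, so $r\ge1$.
- Norm: $Nm/r\le36m_0^2\eta M^2k/T\le S^2$.

The regret is $\gtrsim Nm^2p\sqrt r\gtrsim\sqrt{Nm^2pT}\gtrsim\sqrt{MkT}$.

Otherwise $k$ is bounded by an absolute constant, and the standard two-action construction suffices. Put $n=\lfloor\min\{d_T,T\}\rfloor$ and $\varepsilon=\sqrt{n/T}$. Draw $\theta^\star$ uniformly from $\{\pm\varepsilon\}^n$, so that $\|\theta^\star\|\le S$. For each $i\le n$, offer only the vectors $\pm e_i$ for $\lfloor T/n\rfloor$ rounds. By (7), the observation laws under the two signs of $\theta_i^\star$ have relative entropy at most $1/2$. By Pinsker's inequality, each choice is wrong with probability at least $1/4$. The regret is $\gtrsim\varepsilon T=\sqrt{nT}$, as required. ∎

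### B.3 The proof of Theorem 4(b)

We realize the safe-action construction of Jia et al. (2024) with logistic losses. The use of well-separated unit vectors follows the hard examples of Dong et al. (2019).

Put $\tau=\log(8T)$ and
$$m=\Big\lfloor\min\Big\{\frac{S^2}{64\tau^2},\frac d{16\tau},\frac T2\Big\}\Big\rfloor\ge1,\quad n=\lfloor T/m\rfloor,\quad q=\min\{K-1,n\},\quad G=\big\lceil\sqrt{n/q}\big\rceil.$$
Let $N=Gq$, so that $\max\{2,\sqrt{nq}\}\le N\le2T$. In dimension $p=\lceil16\log(2T)\rceil$, there are unit vectors $u_1,\dots,u_N$ with pairwise inner products at most $1/2$. Indeed, normalized random sign vectors fail with probability at most $N^2e^{-p/8}/2<1$.

We run $m$ independent blocks, each of dimension $p+1\le16\tau$ and length $n$. In a block, draw $J$ uniformly from $[N]$ and use the parameter $4\sqrt2\,\tau(-u_J,3/4)$. Its squared norm is $50\tau^2$, so $\|\theta^\star\|\le S$.

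Candidate $i$ has feature vector $(u_i,1)/\sqrt2$. Its logit is $-\tau$ if $i=J$ and at least $\tau$ otherwise. Split the candidates into $G$ groups of size $q$, and offer the groups cyclically, always together with the zero vector. Playing a candidate other than $J$ costs at least $3/8$. So does failing to play $J$ when it is offered.

Generate the losses as $L_t=\mathbf 1\{W_t\le\ell_t(A_t)\}$, with independent uniform variables $W_t$. With probability at least $7/8$, all $W_t$ in the block are at most $1-1/(8T)$. In that case every candidate other than $J$ returns loss one.

Consider a reference run with the same randomness in which all candidates return loss one. It is independent of $J$. With probability at least $1/2$, its first $\lfloor N/2\rfloor$ plays of candidates, or all of them if there are fewer, avoid $J$.

Both events hold with probability at least $3/8$. The actual run then follows the reference run until it has played $\lfloor N/2\rfloor$ wrong candidates or the block ends. In the second case it has missed all appearances of $J$, of which there are at least $\lfloor n/G\rfloor$. The expected regret of the block is therefore at least
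$$\tfrac9{64}\min\{\lfloor N/2\rfloor,\lfloor n/G\rfloor\}\gtrsim\sqrt{nq}.$$
Summing over blocks gives $R_T\gtrsim m\sqrt{nq}\gtrsim\min\{T,\sqrt{mKT}\}$. Substituting the value of $m$ proves the claim. ∎
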